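\documentclass[prr,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pm}{P_{\min}}
\newcommand{\E}{\mathcal E}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}

\begin{document}

\title{Sustained decoherence rate with finitely many Lindblad operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The decoherence rate describes the initial loss of purity of an open quantum system. We determine how much of it can be sustained. Consider all time-independent Lindbladians, in any finite dimension, with $k$ Lindblad operators obeying $\sum_\alpha L_\alpha^\dagger L_\alpha\le\Gamma$ and a Hamiltonian of bandwidth at most $W$. Their largest initial decoherence rate is $2\Gamma$. We prove that the smallest purity they can reach at time $t$ decays with a strictly smaller exponent $R_*$, given exactly by a variational problem for a single waiting time between jumps. The loss $1-R_*/2\Gamma$ is always within a factor $11$ of $\min\{k^{-1/2},\pi\Gamma/kW\}$. It equals $k^{-1/2}$ for $W=0$ and $k\ge2$, and it is asymptotic to $\pi\Gamma/kW$ for $\sqrt k\,W\gg\Gamma$. Haar-random unitary Lindblad operators achieve these two values in the limit of large dimension. With one Lindblad operator and no Hamiltonian, $R_*$ is between $5\%$ and $6\%$ of $2\Gamma$. We also find the sharp leading loss at weak dissipation when a bound on the commutators $[H,L_\alpha]$ replaces the bandwidth.
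\end{abstract}

\maketitle

\section{Introduction}

Contact with an environment turns pure states into mixtures. For Markovian dynamics, the usual measure of the speed of this process is the decoherence rate $D=-\dot P_0/P_0$, where $P_t=\tr\rho_t^2$ is the purity. Extending work on random dephasing \cite{Xu}, Yang, Xu and del Campo \cite{YXC} averaged $D$ over Gaussian and Ginibre Lindblad operators and found a common limit $\langle D_L\rangle$. Guided by numerics in dimension $N=8$, they proposed that the averaged purity relaxes at all times as one exponential with this rate. They also concluded that random Lindblad dynamics realizes the fastest Markovian decoherence.

Rigorous limits at later times come from quantum speed limits \cite{dC,UK}. If the total jump rate never exceeds $\Gamma$, each ordered eigenvalue of the state shrinks by at most a factor $e^{-\Gamma t}$; see Theorem 1 of Ref.~\cite{FMHZ}. Hence
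\begin{equation}
P_t\ge P_0\,e^{-2\Gamma t}. \label{old}
\end{equation}
A dephasing qubit already has $D=2\Gamma$, so integrating the worst instantaneous rate cannot improve this exponent. Long-time relaxation has been analyzed for particular random ensembles through their spectral gaps \cite{Can,COOG,SRP,TCDZ}, but such results do not constrain other generators.

In discrete time, the number of Kraus operators limits the entropy production \cite{ALPZ} and, for mixtures of unitaries, the spectral gap \cite{Hastings}. In continuous time, even one Lindblad operator yields a continuum of Kraus operators, labeled by the jump times. What matters is how well these times can be told apart. The situation resembles that of a bosonic communication line with limited energy \cite{Pendry}.

Can the rate $2\Gamma$ be kept up by finitely many Lindblad operators? If it cannot, what is the best exponent? How much does a Hamiltonian help, given that it has no effect on $D$? Are Gaussian Lindblad operators optimal?

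We answer these questions for time-independent generators with bounded jump rate and bandwidth. We prove a lower bound on the purity that holds for every such generator, dimension and initial state, and we construct generators with the same exponent. This exponent is strictly smaller than the one in Eq.~(\ref{old}). To our knowledge it has not been determined before.

Section~\ref{def} defines the sustained decoherence rate and gives its variational formula, which Sec.~\ref{band} evaluates. Section~\ref{rand} describes optimal random ensembles and compares them with the Gaussian ones. Section~\ref{ext} treats extensive Hamiltonians, and Sec.~\ref{disc} concludes. The longer proofs are in Appendixes~\ref{appA}--\ref{appE}.

\section{The sustained decoherence rate and the waiting-time kernel}\label{def}

We set $\hbar=1$ and absorb the damping rates into the Lindblad operators:
\begin{equation}
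\dot\rho_t=-K\rho_t-\rho_tK^\dagger+\sum_{\alpha=1}^kL_\alpha\rho_tL_\alpha^\dagger,\qquad
K=iH+\tfrac12S,\qquad S=\sum_{\alpha=1}^kL_\alpha^\dagger L_\alpha .
\end{equation}
The $L_\alpha$ need not be Hermitian or traceless, and the dynamics need not be unital. Fix $k\ge1$, $\Gamma>0$ and $W\ge0$, and impose the operator inequalities
\begin{equation}
0\le S\le\Gamma,\qquad 0\le H\le W. \label{class}
\end{equation}
Then $\|K\|\le\Lambda:=W+\Gamma$, and $e^{-\Gamma u}\le\|e^{-Ku}\psi\|^2\le1$ for unit vectors $\psi$ and $u\ge0$.

Let $\Pm(t)$ be the infimum of $P_t/P_0$ over these generators, all finite dimensions and all initial states. Pure states suffice. Indeed, if $\rho_0$ has eigenvalues $\lambda_i$ and its eigenstates evolve to purities $P_t^{(i)}$, then $P_t\ge\sum_i\lambda_i^2P_t^{(i)}$.

Appendix~\ref{appA} shows that $\Pm(t+t')\ge\Pm(t)\Pm(t')$. By Fekete's lemma, the limit
\begin{equation}
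R_*=\lim_{t\to\infty}\frac{-\ln\Pm(t)}t=\inf_{t>0}\frac{-\ln\Pm(t)}t \label{Rdef}
\end{equation}
exists. We call it the \emph{sustained decoherence rate}. For each $R>R_*$, every system in the class obeys $P_t\ge cP_0e^{-Rt}$ at all times, with $c=c(k,\Gamma,W,R)>0$. No such bound holds for $R<R_*$. The dimension may grow with $t$ in this definition, so the plateau at $1/N$ plays no role.

To compute $R_*$ we consider the wait for one jump. A \emph{clock} is a triple $(H,S,\psi)$ on a Hilbert space of any dimension, possibly infinite, where $H$ and $S$ obey Eq.~(\ref{class}) and $\psi$ is a unit vector. With $\psi_u=e^{-Ku}\psi$, put
\begin{equation}
q(u,v)=\langle\psi_v,\psi_u\rangle,\qquad w(u,v)=\langle\psi_v,S\psi_u\rangle=-(\partial_u+\partial_v)q,\qquad p(u)=q(u,u).
\end{equation}
Here $p$ is the no-jump probability and $w(u,u)$ is the waiting-time density. The off-diagonal part of $w$ measures the coherence between two jump times. Define the nondecreasing function
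\begin{equation}
\E(r)=\inf_{\text{clocks with }p(\infty)=0}\|w\|_r^2,\qquad
\|w\|_r^2=\int_0^\infty\!\!\int_0^\infty e^{r(u+v)}|w(u,v)|^2\,du\,dv .
\end{equation}
The one-dimensional clock with $S=\Gamma$ shows that $\E(0)\le1$.

\begin{theorem}\label{main}
For all $k\ge1$, $\Gamma>0$ and $W\ge0$,
\begin{equation}
R_*=2r_*,\qquad r_*=\sup\{r\ge0:\E(r)\le k\}.
\end{equation}
\end{theorem}

The main work is the inequality $R_*\le2r_*$, proved in Appendix~\ref{appB}. It says that memory between jumps, classical or quantum, cannot raise the exponent.

The opposite inequality comes from a system that restarts a clock after each jump. Let $0<r<r_*$. By Lemmas~\ref{tail} and \ref{strict} of Appendix~\ref{appA}, some clock has $\|w\|_r^2<k$ and $p(u)\le Ce^{-ru}$. We may take its space $\mathcal K$ to be separable. On $\mathcal K\otimes\bigoplus_{n\ge0}(\mathcal K\otimes\mathbb C^k)^{\otimes n}$, use the Hamiltonian $H\otimes1$ and
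\begin{equation}
L_\alpha(\phi\otimes\xi)=k^{-1/2}\,\psi\otimes\big[(S^{1/2}\phi\otimes e_\alpha)\otimes\xi\big].
\end{equation}
Then $\sum_\alpha L_\alpha^\dagger L_\alpha=S\otimes1$. Start from $\psi$ at level $n=0$ and expand $\rho_t$ in quantum-jump trajectories \cite{PK}. Two trajectories are orthogonal unless they have the same sequence of labels $\alpha_1,\dots,\alpha_n$. If they do, and their waiting times are $u_j$ and $v_j$, their overlap is
\begin{equation}
k^{-n}\,q\Big(t-\sum_ju_j,\;t-\sum_jv_j\Big)\prod_{j=1}^nw(u_j,v_j). \label{overlap}
\end{equation}
The purity is therefore
\begin{equation}
Q(t)=\sum_{n\ge0}k^{-n}\!\int\Big|q\Big(t-\sum_ju_j,t-\sum_jv_j\Big)\Big|^2\prod_j|w(u_j,v_j)|^2du_jdv_j
\le\frac{C^2e^{-2rt}}{1-\|w\|_r^2/k}, \label{Q}
\end{equation}
where the integral is over $\sum u_j\le t$ and $\sum v_j\le t$, and we used $|q(u,v)|^2\le p(u)p(v)$.

Now compress the Hamiltonian and the $L_\alpha$ to increasing finite-dimensional subspaces that contain the initial vector and have dense union. This preserves Eq.~(\ref{class}). The compressions and their adjoints converge strongly, so $\rho_t$ converges in trace norm. Hence $\Pm(t)\le Q(t)$, and $R_*\ge2r_*$.

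\section{The sustained rate at finite bandwidth}\label{band}

Write $R_*=2\Gamma(1-\varepsilon_*)$, and let $\varepsilon_0=\min\{k^{-1/2},\pi\Gamma/(kW)\}$.

\begin{theorem}\label{values}
(a) For all $k$, $\Gamma$ and $W$, we have $\varepsilon_0/11\le\varepsilon_*\le\varepsilon_0$. If $W>0$, then also
\begin{equation}
\frac{\pi\Gamma}{kW}\Big(1+\frac{8\Gamma}{\sqrt k\,W}\Big)^{-2}\le\varepsilon_*\le\frac{\pi\Gamma}{kW}. \label{largeW}
\end{equation}
(b) If $W=0$ and $k\ge2$, then $R_*=2\Gamma(1-k^{-1/2})$.

\noindent(c) If $W=0$ and $k=1$, then $0.05\le R_*/2\Gamma\le0.06$.
\end{theorem}

The lower bounds on $R_*$ come from clocks with $[H,S]=0$. Let $\mu(dE,ds)$ be the joint spectral measure of $H$ and $S$ in the state $\psi$. Then $w(u,v)=\int s\,e^{-s(u+v)/2-iE(u-v)}d\mu$. If the support of $\mu$ lies in $s>r$, integration gives
\begin{equation}
\|w\|_r^2=\iint\frac{ss'\,\mu(dE,ds)\,\mu(dE',ds')}{\big(\frac{s+s'}2-r\big)^2+(E-E')^2}. \label{comm}
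\end{equation}
Take $s=\Gamma$, $E$ uniform on $[0,W]$, and $r=\Gamma-z$. The integral is at most $\min\{\Gamma^2/z^2,\pi\Gamma^2/(zW)\}$, which proves $\varepsilon_*\le\varepsilon_0$. For part (c), give weights $3/4$ and $1/4$ to $s=\Gamma$ and $s=\Gamma/5$. At $r=0.05\,\Gamma$, Eq.~(\ref{comm}) equals $0.982\ldots<1$. Appendix~\ref{appC} proves the converse bounds, with no assumption that $H$ and $S$ commute.

Thus a loss of at most $\varepsilon$ requires either of order $\varepsilon^{-2}$ Lindblad operators or a bandwidth of order $\Gamma/(k\varepsilon)$, and either resource suffices.

\section{The sustained rate with random Lindblad operators}\label{rand}

Commuting clocks can be realized by unitarily invariant ensembles. Let $H_N$ and $S_N$ be diagonal $N\times N$ matrices that obey Eq.~(\ref{class}) and whose joint eigenvalue distribution tends to $\mu$. With independent Haar unitaries $V,U_1,\dots,U_k$, set
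\begin{equation}
H=VH_NV^\dagger,\qquad L_\alpha=k^{-1/2}\,VU_\alpha S_N^{1/2}V^\dagger . \label{ens}
\end{equation}

\begin{theorem}\label{haar}
Let $Q$ be the series in Eq.~(\ref{Q}) for the commuting clock with measure $\mu$. For fixed $k$ and $t$, the ensemble (\ref{ens}) has $\langle P_t\rangle=P_0\,Q(t)+o(1)$ as $N\to\infty$, uniformly in the deterministic initial state.
\end{theorem}

The proof is in Appendix~\ref{appD}. All the lower bounds on $R_*$ in Theorem~\ref{values} are therefore achieved by random Lindblad dynamics, with $N\to\infty$ taken before $t\to\infty$. In parts (a) and (b) the Lindblad operators are multiples of Haar unitaries.

If the jump rate is the same in every state, the optimization can be carried further.

\begin{theorem}\label{const}
Restrict the class (\ref{class}) to $S=\Gamma\cdot1$. Its sustained decoherence rate is $2(\Gamma-z)$, where $z\in(0,\Gamma]$ is the unique solution of
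\begin{equation}
\min_\mu\iint\frac{\Gamma^2\,\mu(dE)\,\mu(dE')}{z^2+(E-E')^2}=k, \label{equil}
\end{equation}
and $\mu$ ranges over probability measures on $[0,W]$. Every minimizer has finite support, and the corresponding ensemble (\ref{ens}) achieves this rate. If $3kW^2\le4\Gamma^2$, equal weights at $0$ and $W$ are optimal, and
\begin{equation}
2z^2=\Gamma^2/k-W^2+\sqrt{\Gamma^4/k^2+W^4}. \label{two}
\end{equation}
\end{theorem}

This is also proved in Appendix~\ref{appD}. The optimal Hamiltonian in the ensemble has finitely many, highly degenerate levels. The mechanism is the one that makes the optimal input of an amplitude-limited Gaussian channel discrete \cite{Smith}.

For $S=\Gamma\cdot1$ and $H=0$ the optimum is explicit at every time:
\begin{equation}
\Pm(t)=e^{-2\Gamma t}I_0\big(2\Gamma t/\sqrt k\big),
\end{equation}
where $I_0$ is the modified Bessel function. Indeed, the series (\ref{Q}) sums to this expression. Conversely, for a pure initial state the $n$-jump part of $\rho_t$ has trace $e^{-\Gamma t}(\Gamma t)^n/n!$ and rank at most $k^n$, which gives the same series as a lower bound.

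We can now compare with Ref.~\cite{YXC}. Take $H=0$ and a fixed number $k$ of independent, equally weighted Gaussian or Ginibre operators. Normalize them so that $N^{-1}\tr S\to\bar\Gamma$, which gives $\langle D_L\rangle\to2\bar\Gamma$. The spectrum of $S$ tends to the Marchenko--Pastur law $\mu_{\rm MP}$ with lower edge $\bar\Gamma(1-k^{-1/2})^2$. For a pure state, the no-jump term gives $P_t\ge\langle\psi,e^{-St}\psi\rangle^2$. Invariance of the ensemble and Jensen's inequality then give
\begin{equation}
\liminf_{N\to\infty}\langle P_t\rangle\ge\Big(\int e^{-st}\mu_{\rm MP}(ds)\Big)^2 .
\end{equation}
The long-time exponent is thus at most $\langle D_L\rangle(1-k^{-1/2})^2$, in agreement with the Ginibre gap reported in Ref.~\cite{TCDZ}. In this regime the single-exponential fit does not extend to large $N$. Haar unitaries with the same initial rate sustain $\langle D_L\rangle(1-k^{-1/2})$, which is strictly larger for every $k\ge2$.

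\section{The sustained rate with extensive Hamiltonians}\label{ext}

In a many-body system $W$ grows with the volume, although a local jump exchanges little energy. We therefore also consider the class
\begin{equation}
S\le\Gamma,\qquad\sum_\alpha[H,L_\alpha]^\dagger[H,L_\alpha]\le\Gamma\Omega^2, \label{Omega}
\end{equation}
with no bound on $\|H\|$. For a spin chain with bounded finite-range interactions and noise on a fixed number of sites, $\Omega$ can be chosen independently of the length. Let $R_*^\Omega$ be the rate (\ref{Rdef}) for this class.

\begin{theorem}\label{local}
There is an absolute constant $C$ such that, for all $k\ge1$ and $\Gamma,\Omega>0$,
\begin{equation}
\Delta\big(1-C\sqrt{\Gamma/\Omega}\big)\le2\Gamma-R_*^\Omega\le\Delta,\qquad
\Delta=\frac{6\pi}{5\sqrt5}\,\frac{\Gamma^2}{k\Omega}.
\end{equation}
\end{theorem}

See Appendix~\ref{appE}. Since $R_*^\Omega$ is nondecreasing in $\Omega$, it is smaller than $2\Gamma$ for every finite $\Omega$. For such chains, the improvement on Eq.~(\ref{old}) therefore survives the thermodynamic limit. The constant in $\Delta$ is optimal within the class (\ref{Omega}); we do not claim that a local chain reaches it.

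\section{Discussion and Conclusion}\label{disc}

The maximal decoherence rate $2\Gamma$ cannot be sustained with finitely many Lindblad operators and a finite bandwidth. The best exponent is fixed by the coherence of one waiting time. A Hamiltonian raises it by making different jump times distinguishable. Random Lindblad dynamics does reach the optimum when $W=0$ and $k\ge2$, within the class of constant jump rate, and to leading order in the loss at large bandwidth. In each case, Lindblad operators proportional to Haar unitaries do so.

Our bounds concern time-independent generators, and $\Gamma$ bounds the largest eigenvalue of $S$ rather than its mean. For a general jump rate and intermediate bandwidth, we have not solved the variational problem in closed form. It would be interesting to know how much noncommuting clocks gain in that range, and how driving changes the answer.

\appendix

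\section{Properties of the Minimal Purity and of Clocks}\label{appA}

We use a standard fact about Hilbert spaces. If a closed convex set has distance $b>0$ from the origin, and $T$ is the unit vector in the direction of its nearest point, then
\begin{equation}
\operatorname{Re}\langle T,\sigma\rangle\ge b\quad\text{for every $\sigma$ in the set}. \label{near}
\end{equation}

\emph{Supermultiplicativity.} Fix a generator in the class, and let $A_x$ be Kraus operators of its evolution over time $t$. As $\rho$ ranges over states, the positive matrices $\sigma_\rho(x,y)=\tr(\rho A_y^\dagger A_x)$ form a compact convex set. The number $\|\sigma_\rho\|_2^2$ is the purity reached from a purification of $\rho$. Adding an inert ancilla does not leave the class, so $\|\sigma_\rho\|_2^2\ge\Pm(t)$.

Take $T$ from Eq.~(\ref{near}) and choose vectors with $\langle f_y,f_x\rangle=\overline{T(x,y)}$. The map $B_t\phi=\sum_xA_x\phi\otimes f_x$ satisfies $B_t^\dagger B_t\ge\Pm(t)^{1/2}$. For a pure initial state $\psi$, it follows that
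\[
\sqrt{\Pm(t)\Pm(t')}\le\|(B_{t'}\otimes1)B_t\psi\|^2\le\sqrt{P_{t+t'}} .
\]
The last step is the Cauchy--Schwarz inequality, with $\|T\|_2=1$ at both times. The same proof covers the classes of Theorems~\ref{const} and \ref{local}.

\begin{lemma}\label{tail}
If $r>0$, $\|w\|_r<\infty$ and $p(\infty)=0$, then $p(u)\le(8\Lambda/r)\|w\|_r\,e^{-ru}$.
\end{lemma}
\begin{proof}
We have $q(u,v)=\int_0^\infty w(u+a,v+a)\,da$, so $\|q\|_r\le\|w\|_r/r$ by Minkowski's inequality. Also $\|\psi_{u+a}-\psi_u\|\le a\Lambda\|\psi_u\|$. Hence $|q(u+a,u+a')|\ge p(u)/2$ for $0\le a,a'\le1/(4\Lambda)$, and $\|q\|_r\ge e^{ru}p(u)/(8\Lambda)$.
\end{proof}

\begin{lemma}\label{strict}
If $0<r<r_*$, then $\E(r)<k$.
\end{lemma}
\begin{proof}
Choose $r'>r$ with $\E(r')\le k$. Splitting the integral at $u+v=a$ and using $|w|\le\Gamma$ gives $\E(r)\le ke^{-(r'-r)a}+\Gamma^2a^2e^{ra}$. This is less than $k$ for small $a>0$.
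\end{proof}

\begin{lemma}\label{trunc}
If $\E(r)>k$, there are $\theta>0$ and $b>1$ such that every clock, whether or not $p(\infty)=0$, satisfies
\begin{equation}
\frac1k\int_0^\theta\!\!\int_0^\theta e^{r(u+v)}|w|^2\,du\,dv+e^{2r\theta}p(\theta)^2\ge b^2. \label{block}
\end{equation}
\end{lemma}
\begin{proof}
Note that $r>0$. If the claim fails, then for each positive integer $\theta$ some clock, with kernels $w_\theta$ and $p_\theta$, makes the left side at most $1+1/\theta$. The ultraproduct of these clocks along a free ultrafilter is a clock. Its kernels $w$ and $p$ are the ultralimits of $w_\theta$ and $p_\theta$. Each $w_\theta$ is bounded by $\Gamma$ and is $\Gamma\Lambda$-Lipschitz in each variable. The limit is therefore locally uniform, and $\|w\|_r^2\le k$.

Let $1/\Lambda\le u\le\theta$ and $h=w_\theta(u,u)$. Then $|w_\theta|\ge h/2$ on the square of side $h/(4\Gamma\Lambda)$ whose upper corner is $(u,u)$. So $h^4e^{2ru}\le C$, with $C$ independent of $\theta$ and $u$. Consequently
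\[
p_\theta(u)=p_\theta(\theta)+\int_u^\theta w_\theta(v,v)\,dv\le C'e^{-ru/2}.
\]
Thus $p(\infty)=0$ and $\E(r)\le k$, a contradiction.
\end{proof}

\section{Lower Bound on the Purity}\label{appB}

Let $r>r_*$, so that $\E(r)>k$, and take $\theta$ and $b$ from Lemma~\ref{trunc}. We show that $P_t\ge ce^{-2rt}$ for every generator in the class and every pure initial state $\psi\in\mathcal H$, with $c=c(k,\Gamma,W,r)>0$. This completes the proof of Theorem~\ref{main}.

\emph{Step 1: a test kernel.} As the clock varies, the pairs
\[
\big(k^{-1/2}e^{r(u+v)/2}w(u,v),\;e^{r\theta}p(\theta)\big)\in L^2([0,\theta]^2)\oplus\mathbb C
\]
form a convex set, because clocks can be combined in direct sums. By Eq.~(\ref{block}), its closure has distance at least $b$ from the origin. Let $(T_1,T_0)$ be the unit vector in Eq.~(\ref{near}). Then $T_0\ge0$, and $T_1$ is a positive definite kernel. It is continuous because the kernels $w$ are uniformly Lipschitz. Choose vectors $f_u$ with $\langle f_v,f_u\rangle=\overline{T_1(u,v)}$.

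\emph{Step 2: an expanding operator.} We cut each trajectory into steps. A step $x$ is either a jump $(u,\alpha)$ with $0\le u\le\theta$, or a symbol $\circ$ meaning that time $\theta$ passes without a jump. Define its duration $|x|$, operator $M_x$ and test vector $f_x$ by
\begin{align*}
|(u,\alpha)|&=u,& M_{(u,\alpha)}&=L_\alpha e^{-Ku},& f_{(u,\alpha)}&=k^{-1/4}f_u\otimes e_\alpha,\\
|\circ|&=\theta,& M_\circ&=e^{-K\theta},& f_\circ&=T_0^{1/2}e_\circ .
\end{align*}
Here $e_\circ$ is a unit vector orthogonal to all the $f_{(u,\alpha)}$. Let $\mathcal F$ be the closed span of the $f_x$. The measure $dx$ is $du$ for each $\alpha$, plus a unit mass at $\circ$. Then
\begin{equation}
\iint|\langle f_y,f_x\rangle|^2dx\,dy=\|T_1\|_2^2+T_0^2=1. \label{prob}
\end{equation}
Define $B\phi=\int e^{r|x|/2}M_x\phi\otimes f_x\,dx$. For a unit vector $\phi\in\mathcal H$, the triple $(H,S,\phi)$ is a clock, and
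\[
\|B\phi\|^2=k^{-1/2}\int_0^\theta\!\!\int_0^\theta e^{r(u+v)/2}\,w\,\overline{T_1}\,du\,dv+e^{r\theta}p(\theta)T_0\ge b .
\]
Extend $B$ to $\bigoplus_{n\ge0}\mathcal H\otimes\mathcal F^{\otimes n}$ by tensoring with identities. It raises the level $n$ by one and still obeys $B^\dagger B\ge b$. Put $Z=B(B^\dagger B)^{-1}$, so that $B^\dagger Z=1$ and $\|Z\|^2\le1/b$. The terms of $\ell=\sum_{n\ge0}Z^n\psi$ lie on different levels, and $B^\dagger\psi=0$. Therefore
\begin{equation}
B^\dagger\ell=\ell,\qquad\langle\ell,\psi\rangle=1,\qquad\|\ell\|^2\le(1-1/b)^{-1}. \label{ell}
\end{equation}

\emph{Step 3: stopping at time $t$.} For a word $\x=(x_1,\dots,x_n)$, write $|\x|=\sum_j|x_j|$, $M_\x=M_{x_n}\cdots M_{x_1}$ and $f_\x=f_{x_n}\otimes\cdots\otimes f_{x_1}$. Let $F_n$ be the set of words of length $n$ whose duration first exceeds $t$ at the last step. Integrating over words of length $n$, set
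\[
a_n=\int_{|\x|\le t}e^{r|\x|/2}M_\x\psi\otimes f_\x\,d\x,\qquad
c_n=\int_{F_n}e^{r|\x|/2}M_\x\psi\otimes f_\x\,d\x .
\]
Then $a_0=\psi$ and $Ba_{n-1}=a_n+c_n$.

The integrand has norm at most $C^n$. For any $\lambda>0$, the words with $|\x|\le t$ have measure at most $e^{\lambda t}(k/\lambda+e^{-\lambda\theta})^n$. Taking $\lambda$ large shows that $a_n\to0$. Equation~(\ref{ell}) now gives $1=\sum_n\langle\ell,c_n\rangle$ by telescoping. Since the $c_n$ are orthogonal and $|\x|\le t+\theta$ on $F_n$,
\begin{equation}
1-\frac1b\le\sum_n\|c_n\|^2\le e^{r(t+\theta)}\sum_n\iint_{F_n\times F_n}|\langle M_\y\psi,M_\x\psi\rangle|\,|\langle f_\y,f_\x\rangle|\,d\x\,d\y . \label{stop}
\end{equation}
By Eq.~(\ref{prob}), we may draw independent pairs $(x_j,y_j)$ with density $|\langle f_y,f_x\rangle|^2$. The events $(x_1,\dots,x_n)\in F_n$ are disjoint, so
\[
\sum_n\iint_{F_n\times F_n}|\langle f_\y,f_\x\rangle|^2\,d\x\,d\y\le1 .
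\]
Applying the Cauchy--Schwarz inequality to Eq.~(\ref{stop}) yields
\begin{equation}
\|\tilde\rho\|_2\ge(1-1/b)\,e^{-r(t+\theta)},\qquad
\tilde\rho=\sum_n\int_{F_n}M_\x|\psi\rangle\langle\psi|M_\x^\dagger\,d\x . \label{tilde}
\end{equation}

\emph{Step 4: comparison with $\rho_t$.} In terms of steps, the quantum-jump expansion reads
\[
\rho_t=\sum_n\int_{t-\theta<|\x|\le t}|\phi_\x\rangle\langle\phi_\x|\,d\x,\qquad\phi_\x=e^{-K(t-|\x|)}M_\x\psi .
\]
A word in $F_{n+1}$ is one of these words followed by one more step. Its vector is either $e^{-Ka}\phi_\x$ for one value $a\in[0,\theta]$, or $L_\alpha e^{-Ka}\phi_\x$ with $a$ running over a subinterval of $[0,\theta]$. For $\varrho\ge0$ and $0\le a\le\theta$, the Cauchy--Schwarz inequality applied to the exponential series gives
\[
e^{-Ka}\varrho\,e^{-K^\dagger a}\le\mathcal N(\varrho):=e^{\theta\Lambda}\sum_{m\ge0}\frac{(\theta/\Lambda)^m}{m!}K^m\varrho\,K^{\dagger m}.
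\]
Thus $0\le\tilde\rho\le\mathcal N(\rho_t)+\theta\sum_\alpha L_\alpha\mathcal N(\rho_t)L_\alpha^\dagger$, and
\[
\|\tilde\rho\|_2\le(1+k\theta\Gamma)\,e^{2\theta\Lambda}\sqrt{P_t}.
\]
Together with Eq.~(\ref{tilde}), this proves $P_t\ge ce^{-2rt}$.

\section{Evaluation of the Variational Formula}\label{appC}

\emph{Theorem~\ref{values}(a).} Let $0<z\le\Gamma/2$, $r=\Gamma-z$ and $\beta=\Gamma/2-z\ge0$. Take a clock with $\|w\|_r<\infty$ and $p(\infty)=0$. Since $\beta=(r-z)/2$, Lemma~\ref{tail} shows that
\[
\phi(E)=\int_0^\infty e^{(\beta+iE)u}\psi_u\,du
\]
converges. It solves $(K-\beta-iE)\phi=\psi$. Pairing with $\phi$ and taking imaginary parts gives $|\langle\phi,(H-E)\phi\rangle|\le\|\phi\|$. Hence $\|\phi(E)\|\le1/\operatorname{dist}(E,[0,W])$.

By Plancherel's theorem, integration by parts and $p(u)\ge e^{-\Gamma u}$,
\[
\int_{\mathbb R}\langle\phi,S\phi\rangle\,dE=-2\pi\int_0^\infty e^{2\beta u}p'(u)\,du
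=2\pi\Big(1+2\beta\int_0^\infty e^{2\beta u}p(u)\,du\Big)\ge\frac{\pi\Gamma}z .
\]
The complement of $J=[-a,W+a]$ contributes at most $2\Gamma/a$. The contribution of $J$ is $\iint e^{r(u+v)/2}w\,T\,du\,dv$, where
\[
T(u,v)=e^{-z(u+v)/2}\int_Je^{iE(u-v)}dE,\qquad
\|T\|_2^2=\iint_{J\times J}\frac{dE\,dE'}{z^2+(E-E')^2}\le\frac{\pi(W+2a)}z .
\]
Choose $a=2z(1+y)/(\pi y)$ with $y=\sqrt z/(\sqrt W+2\sqrt z)\le1/2$. The Cauchy--Schwarz inequality gives
\begin{equation}
\E(\Gamma-z)\ge\frac{\pi\Gamma^2/z}{W(1+y)^2+4z(1+y)^3/(\pi y)}\ge\frac{\pi\Gamma^2}{z(\sqrt W+4\sqrt z)^2}. \label{Elow}
\end{equation}
In the last step, the two terms of the denominator were bounded by $(\sqrt W+\sqrt z)^2$ and $5\sqrt z(\sqrt W+2\sqrt z)$.

Put $z_0=\Gamma\varepsilon_0$ and $z_1=\pi\Gamma^2/[k(\sqrt W+4\sqrt{z_0})^2]$. If $z_0=\Gamma/\sqrt k$, then $z_1\le\pi z_0/16$. Otherwise $Wz_0=\pi\Gamma^2/k$, which gives $z_1\le z_0$ and $z_1\le\sqrt\pi\,\Gamma/16$. In both cases $z_1\le\min\{z_0,\Gamma/2\}$. By Eq.~(\ref{Elow}), $\E(\Gamma-z)>k$ for $0<z<z_1$, so $\Gamma\varepsilon_*\ge z_1$. Finally,
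\[
\frac{z_0}{z_1}=\frac{k(\sqrt{Wz_0}+4z_0)^2}{\pi\Gamma^2}\le\frac{(\sqrt\pi+4)^2}\pi<11 ,
\]
and $4\sqrt{z_0/W}\le8\Gamma/(\sqrt k\,W)$ gives Eq.~(\ref{largeW}).

\emph{Theorem~\ref{values}(b).} Set $\Gamma=1$ and $W=0$, and let $0<r<1$. A clock is now described by the spectral measure $\mu$ of $S$. If $\|w\|_r<\infty$ and $p(\infty)=0$, Lemma~\ref{tail} confines $\mu$ to $[r,1]$. For a finitely supported probability measure $\nu$ on $(r,1]$, put
\[
V_\nu(s)=\int\frac{4ss'}{(s+s'-2r)^2}\,\nu(ds').
\]
The weighted inner product of the kernels of $\mu$ and $\nu$ is $\int V_\nu\,d\mu$. Hence
\begin{equation}
\E(r)\ge\Big(\min_{[r,1]}V_\nu\Big)^2\Big/\int V_\nu\,d\nu . \label{dual}
\end{equation}
For $\nu=\delta_1$, the inequality $V_\nu(s)\ge V_\nu(1)$ reads $2(1-r)\sqrt s\ge s+1-2r$. It is an equality at $s=1$, and it holds at $s=r$ when $r\ge1/4$. By concavity it then holds on $[r,1]$. So $\E(r)=(1-r)^{-2}$ for $1/4\le r<1$. The claim follows because $1-k^{-1/2}>1/4$ for $k\ge2$.

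\emph{Theorem~\ref{values}(c).} Take $r=0.06$ and $\nu=0.78\,\delta_1+0.22\,\delta_{0.16}$. Then
\[
V_\nu(s)=\frac{3.12\,s}{(s+0.88)^2}+\frac{0.1408\,s}{(s+0.04)^2},\qquad\int V_\nu\,d\nu<1.016 .
\]
The polynomial $(V_\nu(s)-1.01)(s+0.88)^2(s+0.04)^2$ equals
\[
-1.01s^4+1.4024s^3-0.42856s^2+0.04861184s-0.0012514304 .
\]
On $[0,1]$ it exceeds $1.01(s-0.06)(1-s)(s-1/6)^2$ by at least $0.012s^2-0.0014s+0.0004>0$. Thus $V_\nu\ge1.01$ on $[0.06,1]$, and Eq.~(\ref{dual}) gives $\E(0.06)\ge1.01^2/1.016>1$.

\section{Purity Averaged over Haar Unitaries}\label{appD}

\emph{Theorem~\ref{haar}.} The jump expansion writes $P_t$ as an integral of $\tr(X\rho_0X^\dagger\rho_0)$ over pairs of trajectories, where $X=A'^\dagger A$ and $A,A'$ are their Kraus operators. For $n$ and $m$ jumps, $\|X\|^2\le\Gamma^{n+m}$ and the domain has measure $(kt)^{n+m}/(n!\,m!)$. We may therefore take limits pair by pair.

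Write $\tau=N^{-1}\tr$. The fourth-moment formula for Haar unitaries shows that the average of the integrand over $V$ is
\[
\frac{(N-P_0)\tr(X^\dagger X)+(NP_0-1)|\tr X|^2}{N(N^2-1)}=P_0|\tau(X)|^2+O(\|X\|^2/N).
\]
Independent Haar unitaries are almost surely asymptotically $*$-free from each other and from bounded deterministic matrices with a limiting distribution \cite{Voi,HP}. In the limit, alternating products of centered elements have zero trace.

In the word $X$, only $U_\alpha^\dagger$'s and diagonal matrices stand to the left of the middle factor $e^{-K^\dagger v}e^{-Ku}$. Only $U_\alpha$'s and diagonal matrices stand to its right. Split each diagonal factor into its mean and a centered part. No unitaries can cancel across a centered middle factor, so that part contributes zero. The mean of the middle factor tends to $q(u,v)$.

If the two adjacent unitaries have different labels, or only one side still contains unitaries, the trace vanishes for the same reason. Otherwise they cancel and leave a new middle factor, with mean tending to $w(u_n,v_n)/k$. By induction, $\tau(X)$ tends to the overlap (\ref{overlap}), or to zero if the label sequences differ. This proves the theorem.

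\emph{Theorem~\ref{const}.} Clocks with $S=\Gamma\cdot1$ are closed under direct sums and ultraproducts. So Lemma~\ref{trunc} and Appendix~\ref{appB} apply to this class, with $\E$ restricted to these clocks. By Eq.~(\ref{comm}), the restricted $\E(\Gamma-z)$ is the left side of Eq.~(\ref{equil}).

By weak compactness the minimum exists and is continuous and strictly decreasing in $z$. It is at most $1$ at $z=\Gamma$, and it diverges as $z\to0$ by Eq.~(\ref{Elow}). Hence the root $z$ exists and is unique, and the rate is at most $2(\Gamma-z)$. Theorem~\ref{haar} and Eq.~(\ref{Q}), applied to a minimizer and any $0\le r<\Gamma-z$, give the reverse inequality. The case $z=\Gamma$ needs no construction.

By convexity, $\mu$ is a minimizer exactly when its potential $\int[z^2+(E-E')^2]^{-1}\mu(dE')$ takes its minimum over $[0,W]$ at every point of the support. The potential is positive, real analytic and vanishes at infinity. It can take that value only finitely often in $[0,W]$, so the support is finite.

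For equal weights at $0$ and $W$, use units with $z=1$ and put $m=E(W-E)\in[0,W^2/4]$. Twice the potential is
\[
\frac{2+W^2-2m}{1+W^2-2m+m^2}.
\]
This is at least its value at $m=0$ exactly when $m(2+W^2)\le2$. Two levels are therefore optimal when $W^2\le2z^2$. For this measure, Eq.~(\ref{equil}) has the solution (\ref{two}), and $W^2\le2z^2$ becomes $3kW^2\le4\Gamma^2$.

\section{Purity under a Commutator Bound}\label{appE}

\emph{Construction.} Consider the probability density
\[
h(\omega)=\frac3{4\sqrt5\,\Omega}\Big(1-\frac{\omega^2}{5\Omega^2}\Big)_+,\qquad\int\omega^2h=\Omega^2,\qquad\int h^2=\frac3{5\sqrt5\,\Omega}.
\]
On $\bigoplus_{n\ge0}(L^2(h\,d\omega)\otimes\mathbb C^k)^{\otimes n}$, let $H$ multiply by $\omega_1+\dots+\omega_n$, and let $L_\alpha\xi=\sqrt{\Gamma/k}\,(1\otimes e_\alpha)\otimes\xi$. Both constraints in Eq.~(\ref{Omega}) hold with equality. Start at level zero, and put $\hat h(u)=\int e^{-i\omega u}h(\omega)\,d\omega$. Integrating over two ordered sets of jump times in $[0,t]$ gives
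\[
P_t=e^{-2\Gamma t}\sum_n\Big(\frac{\Gamma^2}k\Big)^n\!\int\prod_{j=1}^n|\hat h(t_j-t_j')|^2dt_j\,dt'_j
\le e^{-2\Gamma t}\sum_n\frac1{n!}\Big(\frac{2\pi\Gamma^2t}k\int h^2\Big)^n=e^{-(2\Gamma-\Delta)t}.
\]
Here we extended each $t'_j$ integral to $\mathbb R$.

To obtain finite dimensions, round $\omega$ toward zero on a fine grid, and truncate at a high level on which the $L_\alpha$ are set to zero. This preserves Eq.~(\ref{Omega}), and $P_t$ converges at each fixed $t$. Thus $R_*^\Omega\ge2\Gamma-\Delta$.

\emph{Converse.} Put $\theta=(\Gamma\Omega)^{-1/2}$ and $\eta=\Gamma\theta=\sqrt{\Gamma/\Omega}$. Since $R_*^\Omega\le2\Gamma$, we may assume that $\eta$ is small. Note that $\Delta\theta=6\pi\eta^3/(5\sqrt5\,k)$. By Eq.~(\ref{Rdef}), it suffices to prove for pure initial states that
\begin{equation}
P_\theta\ge e^{-2\eta}\big[1+(1-O(\eta))\Delta\theta\big], \label{goal}
\end{equation}
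with an absolute implied constant.

Let $p=\|e^{-K\theta}\psi\|^2\ge e^{-\eta}$. For $0\le u,v\le\theta$, define
\[
\chi(u)=\bigoplus_\alpha e^{-K(\theta-u)}L_\alpha e^{-Ku}\psi,\qquad\sigma(u,v)=\langle\chi(v),\chi(u)\rangle .
\]
Keep the zero-jump and one-jump terms of $P_\theta$, and apply the Cauchy--Schwarz inequality to the sum over $\alpha$. This gives $P_\theta\ge p^2+\|\sigma\|_2^2/k$. If $p\ge e^{-\eta}+\eta^2$, Eq.~(\ref{goal}) follows at once. Otherwise
\[
\int_0^\theta\|\chi\|^2du\ge e^{-\eta}(1-p)\ge\eta(1-O(\eta)).
\]
Differentiating $\chi$ replaces $L_\alpha$ by $[K,L_\alpha]$, so $\|\chi'\|\le\sqrt\Gamma\,(\Omega+\Gamma)$.

Let $\sigma_j\ge0$ be the diagonal entries of $\sigma$ in the orthonormal cosine basis of $L^2([0,\theta])$, whose frequencies are $\pi j/\theta=\pi j\eta\Omega$ for $j\ge0$. Parseval's identity for $\chi$ and $\chi'$ gives
\[
\sum_j\sigma_j\ge\eta(1-O(\eta)),\qquad\sum_j(\pi j\eta)^2\sigma_j\le\eta(1+\eta^2)^2 .
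\]
With $g_j=(5-(\pi j\eta)^2)_+$, it follows that $\sum_jg_j\sigma_j\ge4\eta(1-O(\eta))$. Moreover,
\[
\sum_jg_j^2\le25+\frac1{\pi\eta}\int_0^{\sqrt5}(5-x^2)^2dx=25+\frac{40\sqrt5}{3\pi\eta}.
\]
Therefore
\[
\|\sigma\|_2^2\ge\frac{(\sum_jg_j\sigma_j)^2}{\sum_jg_j^2}\ge\frac{6\pi\eta^3}{5\sqrt5}(1-O(\eta)).
\]
This proves Eq.~(\ref{goal}) and Theorem~\ref{local}.

\end{document}
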